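# The Approximate Tensor Rank of Well-Conditioned Gaussian Copulas Is Logarithmic in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank CDF and copula models approximate a distribution function by a naive Bayes model with $R$ hidden states. For a general $N$-variate distribution, sampling gives uniform error $\varepsilon$ with $R=O(N/\varepsilon^2)$. We show that $R=O(\log N)$ suffices, at every fixed accuracy, for Gaussian copulas whose correlation matrices have eigenvalues in a fixed interval $[1/B,B]$.

To describe the dependence on $\varepsilon$, put $\kappa=(1+\rho)/(1-\rho)$ and ignore powers of $\log(1/\varepsilon)$. If all correlations are at most $\rho$ in absolute value, where $2/3\le\rho<1$, then $\varepsilon^{-\kappa}\log N$ states suffice. If, in addition, $N/4$ disjoint pairs have correlation $\rho$ and $N\ge4\varepsilon^{-10\kappa}$, then no real tensor of smaller rank attains this accuracy. For independent pairs in the same regime, equal mixing weights cost exactly one more power of $1/\varepsilon$. For independent pairs with $0<\rho<1/2$ and $N\ge4\varepsilon^{-10\kappa}$, naive Bayes models need an exponent of at least $(\kappa+3)/2>\kappa$. The exact exponent for $\rho<2/3$ remains open.

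## 1 Introduction

Amiridi and Sidiropoulos [1] propose to model a multivariate cumulative distribution function (CDF), or its copula, by a Canonical Polyadic (CP) decomposition whose factors are univariate CDFs. Their sample complexity bound is conditional on the rank being small. Their experiments compare the model favourably with density-based methods and with the Gaussian copula. This leaves a basic question unanswered: *does the Gaussian copula itself have low rank?*

For densities the answer is negative. Even $N/2$ independent correlated pairs need exponentially many hidden states in total variation (Section 5). For CDFs, the best general bound we know in high dimension is the $O(N/\varepsilon^2)$ given by the empirical CDF. We reduce the dependence on $N$ to $\log N$ for all well-conditioned Gaussian copulas, with no assumption of sparsity or ordering. For strong correlations and large $N$ we also determine the exponent of $1/\varepsilon$.

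### 1.1 Contributions

The following statements concern well-conditioned correlation matrices and uniform error. They hold up to powers of $\log(1/\varepsilon)$.

- If all correlations are at most $\rho\in[2/3,1)$ in absolute value, we construct a naive Bayes model with $\varepsilon^{-\kappa}\log N$ states. For smaller $\rho$ we obtain $\varepsilon^{-5}\log N$.
- If $n\ge\varepsilon^{-10\kappa}$ disjoint pairs have correlation at least $\rho>0$, every real CP model needs rank $\varepsilon^{-\kappa}\log n$.
- For $N/2$ independent pairs with correlation $\rho>0$ and $N\ge4\varepsilon^{-10\kappa}$, naive Bayes models need $\varepsilon^{-(\kappa+3)/2}\log N$ states. With equal weights they need $\varepsilon^{-\kappa-1}\log N$, which is attained for $\rho\ge2/3$. In that range, plain Monte Carlo sampling of *any* latent representation loses a factor $1/\varepsilon$.

## 2 Background

### 2.1 Related work

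**Approximating CDFs.** The $O(N/\varepsilon^2)$ bound follows from Vapnik–Chervonenkis (VC) theory; see [2,3]. Equally weighted point sets need $\Omega(N/\varepsilon)$ points even for the independence copula [4], and Dick [5] shows that the exponents in $N/\varepsilon^2$ are optimal for them. For fixed dimension, see Ullrich [6]. These lower bounds do not apply to mixtures of general product distributions.

**Tensor ranks.** Rohrbach et al. [7] bound tensor-train ranks of Gaussian densities in $L_2$, assuming that the off-diagonal blocks of the precision matrix have low rank or rapidly decaying singular values. The log-rank theorems of Udell and Townsend [8] and Lee and Wang [9] concern tensors of fixed order and growing side length. Here the order grows.

**Ideas used.** The exponent $\kappa$ comes from extreme value theory. Rootzén [10] found the rate $n^{-1/\kappa}$, up to logarithms, for Poisson approximation of extremes of stationary normal sequences; see also Ledford and Tawn [11]. Our factorization lemma follows the local approach of the Chen–Stein method [12], and our allocation of states resembles multilevel Monte Carlo [13]. The volume argument in Theorem 2 is standard for approximate rank. Theorem 3 adapts Alon's Hadamard-power argument [14].

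### 2.2 Notation, Definitions, and Preliminaries

Let $X\sim\mathcal N(0,\Sigma)$, where $\Sigma=(r_{ij})$ is an $N\times N$ correlation matrix and $N\ge2$. Put $U_i=1-\Phi(X_i)$. We write the Gaussian copula $C_\Sigma$ in terms of tail probabilities:
$$F(p)=C_\Sigma(\mathbf 1-p)=\Pr(U\ge p),\qquad p\in[0,1]^N.$$

A CP model of rank $R$ is a function
$$G(p)=\sum_{h=1}^R\lambda_h\prod_{i=1}^N A_{ih}(p_i)$$
with real weights and factors. It is *valid* if $\lambda$ is a probability vector and each $A_{ih}(t)$ equals $\Pr(Z_{ih}\ge t)$ for some $[0,1]$-valued variable $Z_{ih}$. These are the naive Bayes models of [1].

Let $R_\varepsilon$, $R^+_\varepsilon$ and $R^=_\varepsilon$ be the least rank achieving $\|F-G\|_\infty\le\varepsilon$ among, respectively, all models, valid models, and valid models with equal weights. Thus $R_\varepsilon\le R_\varepsilon^+\le R_\varepsilon^=$.

The class $\mathcal S(B,\rho)$ consists of the correlation matrices with eigenvalues in $[1/B,B]$ and $|r_{ij}|\le\rho$ for $i\ne j$. Throughout,
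$$\kappa=\frac{1+\rho}{1-\rho},\qquad \alpha=\frac1{1+\rho},\qquad L=\log\frac1\varepsilon,$$
so that $2\alpha-1=1/\kappa$. Constants $c,C>0$ depend only on $B$ and $\rho$, and $\varepsilon$ is smaller than such a constant. **We write $x\lesssim y$ for $x\le CL^Cy$.** No dependence on $N$ is hidden.

We use three published facts.

**(F1) Gaussian Hölder inequality** [15, Theorem 1(i)]. If $\Sigma\preceq bI$, then $\Pr(X_i\in S_i\ \forall i)\le\prod_i\Pr(X_i\in S_i)^{1/b}$. For a pair one may take $b=1+|r_{ij}|$.

**(F2) Normal comparison** [16, Theorem 4.2.1]. Let two centered normal vectors have correlation matrices $(r_{ij})$ and $(r'_{ij})$, and put $\bar r_{ij}=\max(|r_{ij}|,|r'_{ij}|)<1$. Their CDFs at $x$ differ by at most
$$\frac1{2\pi}\sum_{i<j}\frac{|r_{ij}-r'_{ij}|}{\sqrt{1-\bar r_{ij}^2}}\exp\Big(-\frac{x_i^2+x_j^2}{2(1+\bar r_{ij})}\Big).$$

**(F3) VC inequality** [17, Theorem 8.3.23]. On a class of VC dimension $v$, the expected uniform error of the empirical measure of $M$ independent samples is at most $C\sqrt{v/M}$.

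For $\Sigma\in\mathcal S(B,\rho)$ we have $\sum_jr_{ij}^2=(\Sigma^2)_{ii}\le B$. By (F1),
$$\Pr(U_i\le u,\ U_j\le v)\le(uv)^\alpha\quad(i\ne j),\qquad F(p)\le e^{-\|p\|_1/B}.\tag{1}$$
If $u\le v$, then $(uv)^\alpha\le u^{1/\kappa}v$. Finally, the usual Mills ratio bound gives
$$e^{-x^2/2}\le Ct\sqrt{\log(e/t)}\qquad\text{when }t=1-\Phi(x).\tag{2}$$

## 3 Methodology

### 3.1 Rank bounds

All proofs are given in Section 7.

**Theorem 1.** *Let $2/3\le\rho<1$ and $\Sigma\in\mathcal S(B,\rho)$. Then*
$$R^+_\varepsilon\lesssim\varepsilon^{-\kappa}\log N,\qquad R^=_\varepsilon\lesssim\varepsilon^{-\kappa-1}\log N.$$

The eigenvalue condition alone implies $|r_{ij}|\le1-1/B$. Hence the theorem applies to every well-conditioned matrix with $\rho=\max(2/3,\,1-1/B)$. By Sklar's theorem, the bounds also hold with arbitrary marginals, discrete or continuous, on every evaluation grid.

**Theorem 2.** *Let $0<\rho<1$, and let $\Sigma$ have eigenvalues in $[1/B,B]$. Suppose that $n\ge\varepsilon^{-10\kappa}$ disjoint pairs of variables have correlation at least $\rho$. Then*
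$$R_\varepsilon\ge c\,\varepsilon^{-\kappa}L^{-2\kappa}\log n.$$

**Theorem 3.** *Let $0<\rho<1$ and $N\ge4\varepsilon^{-10\kappa}$. Suppose that $X$ consists of $N/2$ independent pairs with correlation $\rho$. Then*
$$R^+_\varepsilon\gtrsim\varepsilon^{-(\kappa+3)/2}\log N,\qquad R^=_\varepsilon\gtrsim\varepsilon^{-\kappa-1}\log N.$$

### 3.2 Modeling and Interpretation

By (1), only points with $\|p\|_1\le\Lambda:=BL$ matter. Such a point can test about $k$ variables at tail level $1/k$. Dependence at this level changes $F$ by about $k^{-1/\kappa}$, so it remains visible until $k\approx\varepsilon^{-\kappa}$. Sampling all these levels directly would cost $\varepsilon^{-\kappa-2}\log N$ states.

We instead assign the dependence at each level to a group of states with small total weight $\mu$, and amplify it there by $1/\mu$. The first-order effect is unchanged, while the sampling error is multiplied by $\mu$.

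To make this precise, assume the hypotheses of Theorem 1, so that $\kappa\ge5$, and let $\varepsilon=2^{-J}$. Define the levels
$$a_\ell=\varepsilon^{\kappa-2}4^{-\ell}\quad(0\le\ell\le J),\qquad\text{so that }a_J=\varepsilon^\kappa.$$
Write $i\sim j$ if $i\ne j$ and $|r_{ij}|>1/L$. This graph has degree at most $D:=BL^2$. Let $\Gamma(j)$ consist of $j$ and its neighbours.

Say that $i$ *owns* $j$ if $i$ minimizes $U_l$ over $l\in\Gamma(j)$ and $U_i\le a_0$. Ties have probability zero. Split $U$ into a *base* $V^0$ and *clumps* $W^i$:
$$V^0_j=\begin{cases}U_j&\text{if $j$ has no owner,}\\1&\text{otherwise,}\end{cases}\qquad W^i_j=\begin{cases}U_j&\text{if $i$ owns $j$,}\\1&\text{otherwise.}\end{cases}$$
Given $p$, call $j$ a *violator* if $U_j<p_j$. Let $\xi_i$ be the indicator that $i$ owns a violator, and set
$$Q(p)=\Pr(V^0\ge p),\qquad m(p)=\sum_i\mathbb E\xi_i.$$
The next lemma says that the clumps act like a Poisson process independent of the base.

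**Lemma 1.** *If $\|p\|_1\le\Lambda$ and each $p_i\in\{0\}\cup(a_J,1]$, then $|F(p)-Q(p)e^{-m(p)}|\lesssim\varepsilon$.*

## 4 Algorithmic approach

We keep the setting of Section 3.2. Put $\mu_\ell=2^{-\ell}$ for $1\le\ell<J$ and $\mu_J=2^{1-J}$. These weights sum to one and satisfy
$$\mu_\ell\ge\varepsilon,\qquad a_0\mu_\ell^2/4\le a_\ell\le a_0\mu_\ell^2.\tag{3}$$
Group $\ell$ will amplify the clumps arising on the events
$$K_{i\ell}=\{a_\ell<U_i\le a_{\ell-1},\ \ U_j\le v_\ell\text{ for some }j\sim i\},\qquad v_\ell=\Big(\frac{\mu_\ell}{2D}\Big)^{1+\rho}a_\ell^{\rho}.$$
To compensate for the amplification, define
$$s_i(t)=\Pr(W^i_i<t),\qquad e_{i\ell}(t)=s_i(t)-\mu_\ell^{-1}\Pr(K_{i\ell},\,W^i_i<t).$$

> **Algorithm 1.** Let $M=\lceil\varepsilon^{-\kappa}\log N\rceil$. For each $\ell=1,\dots,J$, repeat the following $M$ times independently.
>
> 1. Draw a copy of $V^0$.
> 2. Independently draw a Poisson process on $[0,1]^N$ with intensity $\mu_\ell^{-1}\sum_i\Pr(K_{i\ell},\,W^i\in\cdot\,)$.
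> 3. Let $V$ be the coordinatewise minimum of $V^0$ and the Poisson points.
> 4. Output a state with weight $\mu_\ell/M$ and factors $A_i(t)=\mathbf 1(V_i\ge t)\exp(-e_{i\ell}(t))$.

**Lemma 2.** *The output $G$ is a valid model, and $|\mathbb EG(p)-F(p)|\lesssim\varepsilon$ whenever $\|p\|_1\le\Lambda$.*

The algorithm uses knowledge of $\Sigma$. We make no claim about finding such a model from data by least squares.

## 5 Examples

**Autoregressive copulas.** Let $r_{ij}=\rho^{|i-j|}$ with $2/3\le\rho<1$. The eigenvalues lie in $[1/\kappa,\kappa]$, and there are $\lfloor N/2\rfloor$ disjoint pairs with correlation $\rho$. For $N\ge4\varepsilon^{-10\kappa}$, Theorems 1 and 2 give
$$\varepsilon^{-\kappa}\log N\lesssim R_\varepsilon\le R^+_\varepsilon\lesssim\varepsilon^{-\kappa}\log N.$$
The exponent is $5$ at $\rho=2/3$, $9$ at $\rho=0.8$, and $19$ at $\rho=0.9$. Here the validity constraints of [1] cost at most a power of $L$.

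**Densities versus CDFs.** Take $n$ independent pairs with correlation $\rho\in(0,1)$. At a fixed small uniform error, the rank is $\Theta(\log n)$. At total variation error $1/10$, a valid model needs $e^{\Omega(n)}$ states. This is the common-information phenomenon of Wyner [18], and we recall a short proof.

Let $\sigma,\tau\in\{\pm1\}^n$ be the signs of the first and second members of the pairs. By Hoeffding's inequality, the event $E=\{\langle\sigma,\tau\rangle\ge\frac12\mathbb E\langle\sigma,\tau\rangle\}$ has true probability at least $1-e^{-cn}$ and uniform probability at most $e^{-cn}$. The values of $\sigma$ with model probability above $2^{1-n}$ have total model probability at most $1/5$, and the same holds for $\tau$. Outside these values, state $h$ gives $E$ mass at most $\min(\lambda_h,4e^{-cn}/\lambda_h)\le2e^{-cn/2}$. Hence $2Re^{-cn/2}\ge1/2-e^{-cn}$.

## 6 Conclusions

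For well-conditioned Gaussian copulas at fixed uniform accuracy, the low-rank assumption of [1] holds with rank logarithmic in the dimension. If the largest absolute correlation is $\rho\ge2/3$, and a constant fraction of the variables form disjoint pairs with correlation $\rho$, then the exponent of $1/\varepsilon$ in high dimension is exactly $(1+\rho)/(1-\rho)$.

We have not determined the exponent for $\rho<2/3$. For independent pairs and valid models it lies between $\max\{\kappa,(\kappa+3)/2\}$ and $5$. In particular, the threshold $2/3$ in Theorem 1 cannot be lowered below $1/2$. Our lower bounds concern uniform error and do not address average error on a grid.

## 7 Supplementary Material

### 7.1 Proof of Lemma 1

For $t\in[0,1]$ let
$$\Psi_t(X)=\mathbf 1(\text{every violator has an owner})\prod_i(1-t\xi_i),$$
and let $\Psi_t^i$ omit the factor $1-t\xi_i$. The function $\Theta(t)=\mathbb E\Psi_t$ satisfies $\Theta(0)=Q$, $\Theta(1)=F$ and $\Theta'=-\sum_i\mathbb E[\xi_i\Psi^i_t]$. We will show that, uniformly in $t$,
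$$\sum_i\big|\mathbb E[\xi_i\Psi_t^i]-\mathbb E\xi_i\,\Theta(t)\big|\lesssim\varepsilon.\tag{4}$$
Then $|\Theta'+m\Theta|\lesssim\varepsilon$, and integrating the derivative of $e^{m(t-1)}\Theta(t)$ proves the lemma.

**A coupling.** Fix $i$, and let $T=T_i$ be the graph ball of radius two around $i$. Then $|T|\lesssim1$, and $\xi_i$ depends only on $X_T$. With $X'$ an independent copy of $X$, set
$$\widetilde X=X+\Sigma_{\cdot T}\Sigma_{TT}^{-1}(X'_T-X_T).$$
This vector has the law of $X$ and is independent of $X_T$. The $i$-th term of (4) is therefore at most
$$\Pr\big(\xi_i(X)=1,\ \Psi_t^i(X)\ne\Psi_t(\widetilde X)\big).$$

Define
$$\delta_{ij}=2BL\sqrt{|T|}\,\Big(\sum_{l\in\Gamma(j)}\sum_{l'\in T}r_{ll'}^2\Big)^{1/2}.$$
If all entries of $X_T$ and $X_T'$ lie in $[-L,L]$, then $|\widetilde X_l-X_l|\le\delta_{ij}$ for every $l\in\Gamma(j)$. Each $l'$ belongs to $\lesssim1$ of the sets $T_i$, so
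$$\sum_i\delta_{ij}^2\lesssim1\quad\text{for every }j.\tag{5}$$
Call $j$ *near* $i$ if $\delta_{ij}>1/L$, and *far* otherwise. All members of $\Gamma(i)$ are near. By (5), each $j$ is near $\lesssim1$ indices $i$.

Let $x_j=\Phi^{-1}(1-p_j)$ and $x_*=\Phi^{-1}(1-a_0)$. Call a far $j$ with $p_j>0$ *unstable* if either

- $|\widetilde X_j-x_j|\le\delta_{ij}$, or
- $\widetilde X_j>x_j$, and two of the numbers $x_*$ and $\widetilde X_l$, $l\in\Gamma(j)$, are within $2\delta_{ij}$ of each other.

Suppose that $\xi_i(X)=1$ and that none of the following occurs:

- (a) an entry of $X_T$ or $X'_T$ lies outside $[-L,L]$;
- (b) $\widetilde X$ has a near violator or an unstable far index;
- (c) $X$ has a near violator not owned by $i$.

Then $X$ and $\widetilde X$ have the same far violators, with the same owners, and $i$ owns none of them. All other violators of $X$ are owned by $i$, and $\widetilde X$ has no others. Hence $\Psi^i_t(X)=\Psi_t(\widetilde X)$. It remains to sum over $i$ the probability of each of (a), (b), (c) intersected with $\{\xi_i=1\}$.

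**Event (a).** The support of $p$ has size at most $\Lambda/a_J$. So $\xi_i$ can be nonzero for only $\lesssim\varepsilon^{-\kappa}$ indices. Each contributes $\lesssim e^{-L^2/2}$, and the total is $\lesssim\varepsilon$.

**Event (b).** A near $j$ is a violator with probability $p_j\le L\delta_{ij}p_j$.

Now let $j$ be far with $p_j>0$. Then $x_j\le\sqrt{2\kappa L}$ and $\delta_{ij}\le1/L$, so by (2) the density of $\widetilde X_j$ on $[x_j-\delta_{ij},\infty)$ is $\lesssim p_j$. This handles closeness of $\widetilde X_j$ to $x_j$ or to $x_*$. Every other comparison involves some $\widetilde X_l$ with $l\ne j$. Given all other coordinates, this variable has variance $1/(\Sigma^{-1})_{ll}\ge1/B$, and hence density at most $\sqrt B$. So $j$ is unstable with probability $\lesssim\delta_{ij}p_j$.

Event (b) is independent of $\xi_i$. Also $\mathbb E\xi_i\le a_0$, and $\sum_i\mathbb E\xi_i\le\Lambda$ because a violator has at most one owner. By Cauchy–Schwarz and (5), the total is
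$$\lesssim\sum_jp_j\sum_i\delta_{ij}\,\mathbb E\xi_i\lesssim\sqrt{a_0}\le\varepsilon.$$

**Event (c).** We claim that there are a near violator $j$ and an index $l\in T\setminus\Gamma(j)$ with $U_l\le a_0$. Let $j'$ be the violator in (c). If $j'\notin\Gamma(i)$, take $(j,l)=(j',i)$. Otherwise $j'$ has an owner $l\in T$ with $U_l<U_i$. Take for $j$ any violator owned by $i$. Then $l\notin\Gamma(j)$, which proves the claim.

For such a pair $|r_{lj}|\le1/L$ and $a_0p_j\ge e^{-2\kappa L}$. By (F1),
$$\Pr(U_l\le a_0,\ U_j<p_j)\le(a_0p_j)^{1-1/L}\le e^{2\kappa}a_0p_j.$$
Summing over $i$, over $l\in T_i$ and over $j$ near $i$ gives $\lesssim a_0\le\varepsilon$. This proves (4). ∎

### 7.2 Proof of Lemma 2

**Validity.** For $u,v\le1/2$ and $j\ne i$,
$$\Pr(U_j\le v\mid U_i=u)\le u^{\alpha-1}v^\alpha.\tag{6}$$
Indeed, if $r_{ij}\ge0$, the left side is nonincreasing in $u$. It is thus at most its average over $[0,u]$, and (1) applies. If $r_{ij}<0$, it is at most $v$.

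By (6), the density of $s_i$ at $u\le a_0$ is at least $1-Du^{1/\kappa}\ge1/2$. The density of $t\mapsto\Pr(K_{i\ell},W_i^i<t)$ vanishes outside $(a_\ell,a_{\ell-1}]$, and there it is at most $Da_\ell^{\alpha-1}v_\ell^\alpha=\mu_\ell/2$. So $e_{i\ell}$ is continuous, nondecreasing and zero at zero. Every factor is therefore valid.

**The mean.** Put
$$s(p)=\sum_is_i(p_i),\qquad E_i=\{\xi_i=1,\ W_i^i\ge p_i\},\qquad\beta_\ell(p)=\sum_i\Pr(E_i\cap K_{i\ell}).$$
Then $m=s+\sum_i\Pr(E_i)$. In group $\ell$, all Poisson points are $\ge p$ with probability $\exp(-\mu_\ell^{-1}\sum_i\Pr(K_{i\ell},\xi_i=1))$. Consequently
$$\mathbb EG(p)=Q(p)\,e^{-s(p)}\sum_\ell\mu_\ell e^{-\beta_\ell(p)/\mu_\ell}.\tag{7}$$

On $E_i$ we have $U_i\le a_0$, and some $j\sim i$ satisfies $U_i<U_j<p_j$. By (1), for every $a>0$,
$$\sum_i\Pr(E_i,\ U_i\le a)\le D\sum_j\big(\min(a,p_j)\,p_j\big)^\alpha\le D\Lambda a^{1/\kappa}.\tag{8}$$

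**Omitted clumps.** We bound $m-s-\sum_\ell\beta_\ell$, which is nonnegative. By (8), the part with $U_i\le a_J$ is $\lesssim\varepsilon$. If $a_\ell<U_i\le a_{\ell-1}$ and $E_i\setminus K_{i\ell}$ occurs, the violating neighbour has $p_j>v_\ell$. By (1) and (3), this part is at most
$$D\sum_{j:\,p_j>v_\ell}(a_{\ell-1}p_j)^\alpha\lesssim a_\ell^\alpha v_\ell^{\alpha-1}\lesssim a_\ell^{1-\rho}\mu_\ell^{-\rho}\le\varepsilon\,(\varepsilon/\mu_\ell)^{3\rho-2}\le\varepsilon.$$
Here we used $(\kappa-2)(1-\rho)=3\rho-1$ and $\rho\ge2/3$. There are $J\lesssim1$ levels, so
$$0\le m-s-\sum_\ell\beta_\ell\lesssim\varepsilon.\tag{9}$$

**Amplification.** Convexity and the bounds $1-x\le e^{-x}\le1-x+x^2/2$ give
$$0\le\sum_\ell\mu_\ell e^{-\beta_\ell/\mu_\ell}-e^{-\sum_\ell\beta_\ell}\le\sum_\ell\frac{\beta_\ell^2}{2\mu_\ell}.$$
By (8) and (3),
$$\beta_\ell^2/\mu_\ell\lesssim a_\ell^{2/\kappa}/\mu_\ell\le\varepsilon\,(\varepsilon/\mu_\ell)^{1-4/\kappa}\le\varepsilon.$$
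With (7) and (9), this shows $|\mathbb EG-Qe^{-m}|\lesssim\varepsilon$. Lemma 1 now proves the claim when no $p_i$ lies in $(0,a_J]$.

**Very small coordinates.** In general, let $Z=\{i:0<p_i\le a_J\}$, and let $p'$ be $p$ with these entries set to zero. The entries of $V^0$ exceed $a_J$, and so do those of $W^i$ on $K_{i\ell}$. Hence (7) gives
$$\mathbb EG(p)=\mathbb EG(p')\exp\Big(-\sum_{i\in Z}s_i(p_i)\Big).$$
For $i\in Z$, (1) gives $0\le p_i-s_i(p_i)\le Dp_i^{2\alpha}\le D\varepsilon p_i$. Also $\sum_{i\in Z}p_i^2\le\Lambda a_J$. So the exponential differs from $\prod_{i\in Z}(1-p_i)$ by $\lesssim\varepsilon$. It remains to prove
$$\Big|F(p)-F(p')\prod_{i\in Z}(1-p_i)\Big|\lesssim\varepsilon.$$

Apply (F2), making each coordinate in $Z$ independent of all others. By (2), the difference is at most
$$C\sum_j\ \sum_{i\in Z\setminus\{j\}:\ p_i\le p_j}|r_{ij}|\,(p_ip_j)^{1/(1+|r_{ij}|)}\log(e/p_i).$$
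Fix $j$. At most $49B$ terms have $|r_{ij}|>1/7$, and each is at most $p_jp_i^{1/\kappa}\log(e/p_i)\lesssim\varepsilon p_j$. For the other terms use $(p_ip_j)^{7/8}\le p_jp_i^{3/4}$. By Cauchy–Schwarz, their sum is at most
$$p_j\sqrt B\,\Big(\sum_{i\in Z}p_i^{3/2}\log^2(e/p_i)\Big)^{1/2}\lesssim p_j\,\varepsilon^{\kappa/4}\le\varepsilon p_j.$$
Summing over $j$ completes the proof. ∎

### 7.3 Proof of Theorem 1

In group $\ell$, every entry of $V$ exceeds $a_\ell$. For $\|p\|_1\le\Lambda$, the event $\{V\ge p\}$ therefore constrains at most $d=\lfloor\Lambda/a_\ell\rfloor$ coordinates.

Let $v$ be the VC dimension of the orthants that constrain at most $d$ coordinates. Then $v\le N$, and counting patterns gives $2^v\le(N(v+1))^d$. Hence $v\le Cd\log N$.

The factors $\exp(-e_{i\ell})$ are deterministic and at most one. By (F3) and (3),
$$\mathbb E\sup_{\|p\|_1\le\Lambda}|G(p)-\mathbb EG(p)|\le C\sum_\ell\mu_\ell\sqrt{\frac{\Lambda\log N}{a_\ell M}}\lesssim\sqrt{\frac{\log N}{a_0M}}\le\varepsilon.$$
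By Lemma 2, some outcome has error $\lesssim\varepsilon$ on this region.

If $\|p\|_1>\Lambda$, choose $p'\le p$ with $\|p'\|_1=\Lambda$. Monotonicity and (1) give $F(p)\le F(p')\le\varepsilon$ and $G(p)\le G(p')\lesssim\varepsilon$.

We thus have $JM$ states and uniform error $\lesssim\varepsilon$. Splitting each state of group $\ell$ into $\mu_\ell/\varepsilon$ copies gives $M/\varepsilon$ states of equal weight. Finally, run the construction with $2^{-J}$ smaller than the target accuracy by a suitable power of $L$. ∎

### 7.4 Proof of Theorem 2

Both lower bounds use the following standard estimate. For $\eta\in[\varepsilon,\sqrt\varepsilon]$, let $k=\lfloor(\eta L^2)^{-\kappa}\rfloor$. Let $q$ be the probability that both $U$-coordinates of a pair with correlation $\rho$ are below $1/k$. Then
$$k(q-k^{-2})\ge\eta.\tag{10}$$
To see this, put $x=\Phi^{-1}(1-1/k)$, so that $1\le x^2\le2\log k\le2\kappa L$. The bivariate normal density on $[x,x+1/x]^2$ is at least $ce^{-\alpha x^2}$. Hence $kq\ge ck^{-1/\kappa}/L\ge c\eta L$, while $1/k=o(\eta)$.

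**Selecting pairs.** Take $\eta=256\varepsilon$ and $\delta=\varepsilon/k^2$. Each of the $n$ pairs has a cross-correlation exceeding $\delta$ in absolute value with at most $2B/\delta^2$ others. Greedily select $n'\ge n/(1+2B/\delta^2)$ pairs with no such cross-correlation. Then $b=\lfloor n'/k\rfloor$ satisfies
$$b/4\ge n\varepsilon^{5\kappa+3}\ge n^{1/5}.$$

Put $w=256\varepsilon/k$. By (10), Slepian's inequality and continuity, each selected pair $i$ has a threshold $t_i\le1/k$ such that both its $U$-coordinates are at least $t_i$ with probability $(1-t_i)^2(1+w)$.

For $k$-sets $S,T$ of selected pairs, let $p^{S,T}$ equal $t_i$ on the first member of each $i\in S$ and on the second member of each $i\in T$, and zero elsewhere. Put $\pi_S=\prod_{i\in S}(1-t_i)\ge1/4$. At most $2k^2$ cross-correlations are involved, so (F2) gives
$$\big|F(p^{S,T})-\pi_S\pi_T(1+w)^{|S\cap T|}\big|\le k^2\delta=\varepsilon.$$

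**Packing.** Form $k$ disjoint blocks of $b$ selected pairs, and consider the sets with one pair from each block. Each such set meets at most $2^kb^{k/2}$ of them in more than $k/2$ elements. So there is a family $\mathcal C$ of at least $(b/4)^{k/2}$ such sets with pairwise intersections at most $k/2$.

Let $G$ have rank $R$ and error at most $\varepsilon$. The matrix
$$Y_{ST}=\frac{G(p^{S,T})/(\pi_S\pi_T)-1}{(1+w)^k-1},\qquad S,T\in\mathcal C,$$
has rank at most $R+1$. Its entries are within $32\varepsilon/(kw)=1/8$ of
$$\frac{(1+w)^{|S\cap T|}-1}{(1+w)^k-1}.$$
This ratio is $1$ on the diagonal and, by convexity, lies in $[0,1/2]$ elsewhere.

The rows of $Y$ therefore have sup norm at most $9/8$ and mutual distances at least $1/4$. In the row space, the open balls of radius $1/8$ around them are disjoint and lie in a ball of radius $10/8$. Comparing volumes gives $|\mathcal C|\le10^{R+1}$, so $R\ge ck\log n$. ∎

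### 7.5 Proof of Theorem 3

Tail dependence forces each variable's tail mass to concentrate on a small fraction of the states. Independence from the other pairs forces the same mass to spread over many states. We compare the two requirements.

The notation of Sections 3.2 and 4 is no longer in use. Fix $\eta\in[\varepsilon,\sqrt\varepsilon]$, with $k,q$ as in (10). The constants in $\lesssim$ do not depend on $\eta$. Let $n=\lfloor N/4\rfloor\ge\varepsilon^{-9\kappa}$, and let $G$ be a valid model with error at most $\varepsilon$ and hidden state $H$.

For $n$ of the pairs, let $x_i,y_i$ indicate that the respective $U$-coordinates are below $1/k$. For $n$ other pairs, let $\sigma_j,\tau_j$ be the values of $2\cdot\mathbf 1(U\ge1/2)-1$ at the two coordinates. Denote the conditional means of $x_i,y_i,\sigma_j,\tau_j$ given $H=h$ by $a_i(h),b_i(h),f_j(h),g_j(h)$. Write $m_S=\sum_{i\in S}x_i$ and $a_S=\sum_{i\in S}a_i$. Probabilities and expectations refer to the model, except that $\mathbb E_0$ refers to the true law.

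**Step 1: Test functions.** Let $\chi$ be $1$ or $\sigma_j\sigma_{j'}$ with $j\ne j'$. For $z\in[0,1]$, the function $z^{m_S}$ is an average of the orthant indicators $\mathbf 1(m_{S'}=0)$ over random $S'\subseteq S$. Hence $|(\mathbb E-\mathbb E_0)\chi z^{m_S}|\le9\varepsilon$.

Put $\psi_r(m)=(m/(m+1))^r$, with $\psi_0=1$. The Laguerre polynomials $\mathcal L_r$ are orthonormal for $e^{-u}du$ and satisfy
$$\psi_r(m)-\psi_{r+1}(m)=\frac{m^r}{(m+1)^{r+1}}=\int_0^\infty e^{-mu}\mathcal L_r(u)e^{-u}\,du.$$
Since $\int_0^\infty|\mathcal L_r|e^{-u}du\le1$, we obtain
$$|(\mathbb E-\mathbb E_0)\,\chi\,\psi_r(m_S)|\le9(r+1)\varepsilon.\tag{11}$$

**Step 2: Discarding states.** Let $d=\lceil2L^2\rceil$ and $|S|\le2k$. Under the true law, $m_S>L$ has probability $O(\varepsilon)$. Also $\psi_d(m)\le\varepsilon$ for $m\le L$, and $\psi_d(m)\ge1/e$ for $m\ge d$. By (11), $\Pr(m_S\ge d)\lesssim\varepsilon$.

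If $a_S(h)\ge2d$, Chebyshev's inequality gives $\Pr(m_S\ge d\mid h)\ge1/2$. So there is $\varepsilon_1\lesssim\varepsilon$ with $\Pr(a_S(H)\ge2d)\le\varepsilon_1$ for all $|S|\le2k$.

Choose $S^*$ to maximize $\Pr(a_S\ge2d)-\varepsilon_1|S|/k$ over $|S|\le2k$. Comparison with the empty set gives $|S^*|\le k$. Comparison with $S^*\cup S$ then gives
$$\Pr(a_S\ge2d,\ a_{S^*}<2d)\le\varepsilon_1|S|/k\qquad(|S|\le k).\tag{12}$$
Let $|S|=k$ and $u\ge4d$, and retain each element of $S$ independently with probability $4d/u$. If $a_S(h)\ge u$, the retained sum is at least $2d$ with probability at least $1/2$. Averaging (12) yields $\Pr(a_S\ge u,\ a_{S^*}<2d)\le8d\varepsilon_1/u$. Since $a_S\le k$, integration gives
$$\mathbb E[a_S;\ a_S\ge4d,\ a_{S^*}<2d]\le8d\varepsilon_1(1+\log k)\lesssim\varepsilon.\tag{13}$$
Choose $T^*$ in the same way for the $b_i$.

Let $c_\rho=\mathbb E_0\sigma_j\tau_j>0$. Expanding in orthant indicators shows that $n^{-1}\sum_jf_j(H)g_j(H)$ has mean $c_\rho+O(\varepsilon)$ and variance $O(\varepsilon+1/n)$. By Chebyshev and Cauchy–Schwarz,
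$$n^{-1}\sum_jf_j(h)^2\ge c_0:=c_\rho^2/4\tag{14}$$
outside a set of states of weight $O(\varepsilon)$.

Call $h$ *good* if (14) holds, $a_{S^*}(h)<2d$, and $b_{T^*}(h)<2d$. The other states have total weight $\lesssim\varepsilon$.

**Step 3: Linearization.** Let $K=\lceil L^4\rceil$ and
$$\varphi(m)=\sum_{r=1}^K\psi_r(m)=m\,(1-\psi_K(m))\le K.$$
By (11), $|(\mathbb E-\mathbb E_0)\chi\varphi(m_S)|\lesssim\varepsilon$.

Suppose $m$ is a sum of independent Bernoulli variables with mean at most $4d$, so that $\mathbb Ee^m\le e^{7d}$. Splitting at $m=20d$ gives
$$0\le\mathbb E[m-\varphi(m)]\le20d\,\big(e^{-K/(20d+1)}+e^{-13d}\big)\le\varepsilon.$$
For $|S|=k$, this applies to $m_S$ under the true law, and also conditionally on any state with $a_S<4d$. The states that are not good or have $a_S\ge4d$ contribute $\lesssim\varepsilon$ to $\mathbb E|\chi\varphi(m_S)|$.

Write $\bar\chi(h)=\mathbb E[\chi\mid h]$. Conditional independence and (13) now give
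$$\Big|\sum_{h\text{ good}}\lambda_h\,\bar\chi(h)\,a_S(h)-\mathbb E_0\chi\Big|\le\varepsilon_2\qquad(|S|=k),\tag{15}$$
for some $\varepsilon_2$ with $\varepsilon\le\varepsilon_2\lesssim\varepsilon$.

Define a measure on the good states by $\nu_i(h)=k\lambda_ha_i(h)$. Call $i$ *exceptional for $\chi$* if $|\sum_h\nu_i(h)\bar\chi(h)-\mathbb E_0\chi|>\varepsilon_2$. By (15), fewer than $k$ indices deviate in each direction, so fewer than $2k$ are exceptional.

Call $i$ *typical* if it is not exceptional for $\chi=1$ and is exceptional for at most $n^{3/2}$ ordered pairs $(j,j')$. By double counting, all but $4k\sqrt n$ indices are typical.

**Step 4: Typical measures are spread out.** Fix a typical $i$, so that $\nu_i$ has mass at most $2$. Put $t=\lfloor\log n/(8L)\rfloor\ge1$. For a set $A$ of good states, define
$$\mathbf M=\sum_h\nu_i(h)f(h)f(h)^\top,\qquad\mathbf P=\sum_{h\in A}\nu_i(h)f(h)f(h)^\top.$$
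Since $0\preceq\mathbf P\preceq\mathbf M$, the Schur product theorem gives $0\preceq\mathbf P^{\circ t}\preceq\mathbf M^{\circ t}$ for the entrywise powers. Hence
$$\|\mathbf P^{\circ t}\|_F^2\le\|\mathbf M^{\circ t}\|_F^2\le n^2\varepsilon_2^{2t}+2n^{3/2}4^t\le2n^2\varepsilon_2^{2t},$$
where we used $n^{-1/2}\le\varepsilon^{4t}$.

By (14) and Jensen's inequality, $\operatorname{tr}\mathbf P^{\circ t}\ge n(c_0\nu_i(A))^t$. The rank of $\mathbf P^{\circ t}$ is at most $\binom{|A|+t}{t}\le(e(1+|A|/t))^t$. The inequality $\operatorname{tr}^2\le\operatorname{rank}\cdot\|\cdot\|_F^2$ gives
$$\nu_i(A)\le C\varepsilon_2\sqrt{1+|A|/t}.$$

Thus the $t$ largest atoms of $\nu_i$ have total mass $\lesssim\varepsilon$. For $r>t$, the $r$-th largest atom is at most $\min(C\varepsilon_2/\sqrt{rt},\,2/r)$. Splitting at $r=t/\varepsilon^2$ shows that the squares of these remaining atoms sum to $\lesssim\varepsilon^2/t$.

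Let $\mathcal H$ be the set of good states with $\lambda_h\ge c_1/R$, where $c_1\in(0,1)$ is an absolute constant chosen below. On $\mathcal H$ we have $a_i(h)\le\min(1,\,R\nu_i(h)/(c_1k))$. Therefore
$$k\sum_{h\in\mathcal H}\lambda_ha_i(h)^2=\sum_{h\in\mathcal H}\nu_i(h)a_i(h)\lesssim\varepsilon+\frac{R\varepsilon^2}{kt}.$$
Atypical indices add at most $4k^2/\sqrt n\le\varepsilon$ to the average of the left side over $i$. The same bounds hold for the $b_i$. Using $2ab\le a^2+b^2$, we conclude that
$$\mathcal I:=\frac kn\sum_i\sum_{h\in\mathcal H}\lambda_ha_i(h)b_i(h)\lesssim\varepsilon+\frac{R\varepsilon^2}{kt}.\tag{16}$$

**Step 5: Tail dependence.** Let $S,S'$ be independent random sets, each containing each index independently with probability $\gamma=k/n$. Let $\Delta(h)$ be the average over $S,S'$ of
$$\prod_{i\in S}(1-a_i)(1-b_i)-\prod_{i\in S}(1-a_i)\prod_{i\in S'}(1-b_i).$$
Explicitly,
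$$\Delta=\prod_i\big(1-\gamma(a_i+b_i)+\gamma a_ib_i\big)-\prod_i\big(1-\gamma(a_i+b_i)+\gamma^2a_ib_i\big).$$
All factors lie in $[0,1]$, so $0\le\Delta\le\min(1,\gamma\sum_ia_ib_i)$. The mean $\mathbb E\Delta(H)$ is within $2\varepsilon$ of the corresponding true value
$$\Delta_0=(1-2/n+\gamma q)^n-(1-2/n+\gamma^2q)^n\ge kq/20\ge\eta/20.$$

For the second moment, use two independent draws of $(S,S')$. They involve disjoint indices except with probability at most $4k^2/n\le\varepsilon$. When they do, each resulting product is a conditional orthant probability, and the true probability of that orthant factorizes over the two draws. Hence
$$\mathbb E\Delta^2\le\Delta_0^2+O(\varepsilon).$$

For general weights, take $\eta=\sqrt\varepsilon$. Then $\mathbb E\Delta^2\le C\Delta_0^2$ with an absolute constant. States with $\lambda_h<c_1/R$ have total weight at most $c_1$. By Cauchy–Schwarz, they contribute at most $\Delta_0/2$ to $\mathbb E\Delta$ if $c_1$ is small enough.

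For equal weights there are no such states, and we take $\eta=\varepsilon L^{C'}$ with $C'$ sufficiently large.

In both cases the states that are not good contribute $\lesssim\varepsilon$, so $\mathcal I\ge\mathbb E[\Delta;\,H\in\mathcal H]\ge\eta/50$. The first term on the right of (16) can then be absorbed, leaving
$$R\gtrsim kt\eta/\varepsilon^2\gtrsim\eta^{1-\kappa}\varepsilon^{-2}\log N.$$
The two choices of $\eta$ give the two stated bounds. ∎
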